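# Testing Additivity When Variables Are Omitted

Claude

*Autonomous unpublished manuscript*

## Summary

A population whose members each follow a generalized additive model for a binary response need not follow one in the aggregate. We study the hypothesis that additivity holds given an unobserved variable that is independent of the covariates and may affect every component. Suppose that the $d\ge3$ covariates have a known density, bounded above and away from zero, and that the regression function lies in a sufficiently large ball of smoothness $s$. We show that the minimax rate of testing is $n^{-s/(2s+d)}$ for $d\le 2s+1$, is $n^{-s/(4s+1)}$ for $2s+1\le d\le4s+2$, and is $n^{-2s/(4s+d)}$ for $d\ge4s+2$. In low dimensions, testing is therefore as hard as estimating the whole regression function. In the middle range the exponent does not depend on the dimension. In high dimensions the rate is the same as for a simple hypothesis. For $d=2$ we determine the exponent of the rate.

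*Some key words:* Additive regression models; Binary response; Minimax testing; Omitted variables; Unobserved heterogeneity.

## 1 Introduction

Additivity in the sense of Luce and Tukey (1964) describes a single decision maker, whereas most data pool many. Let $Y$ be binary, let $X$ have dimension $d$, and put $m(x)=E(Y\mid X=x)$. The generalized additive model is

$$m(x)=F\Big\{\sum_{\alpha=1}^d m_\alpha(x_\alpha)\Big\}, \tag{1}$$

where $F$ is a continuous distribution function, such as the logistic or the normal. Gozalo and Linton (1997) constructed consistent tests of (1). One of their reasons for doing so was that, with a nonlinear link, the model does not survive the omission of a relevant variable.

This leaves a rejection with two readings. The covariates may interact, or they may act additively for every individual in a heterogeneous population. Can the two be told apart, and at what cost? We take as null hypothesis that (1) holds given an omitted variable independent of $X$, and we find how far a smooth regression function must be from this hypothesis for the departure to be detected. Independence and a known design are natural assumptions when the covariates are randomized, as in the conjoint experiments of Hainmueller, Hopkins and Yamamoto (2014).

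Later tests of additivity include those of Sperlich, Tjøstheim and Yang (2002) and Härdle, Huet, Mammen and Sperlich (2004). Abramovich, De Feis and Sapatinas (2009) treat the minimax problem for the identity link in Gaussian white noise. The benchmark in this literature is the rate $n^{-2s/(4s+d)}$ for a simple or parametric null; see Ingster (1993) and Guerre and Lavergne (2002). These papers do not allow the components to vary with an unobserved variable. Kitamura and Stoye (2018) test random utility models with unrestricted heterogeneity, but on finitely many budgets, so that the problem is finite-dimensional.

Our null hypothesis is an infinite-dimensional convex set. The closest results are those of Juditsky and Nemirovski (2002), who show that testing positivity, monotonicity or convexity is as hard as estimation up to logarithmic factors, and those of Blanchard, Carpentier and Gutzeit (2018) for convex hypotheses in Gaussian sequence models. We find that one hypothesis passes from the estimation rate to the benchmark rate as the dimension grows, through a third regime in between. For $d\ge3$ the upper and lower bounds agree up to constants. We know of no earlier rate result for this hypothesis.

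The lower bound uses moment matching, an idea we take from Lepski, Nemirovski and Spokoiny (1999). It also uses a second moment calculation for random rank-one arrays, of the kind in Perry, Wein and Bandeira (2020). We apply the first to the amplitudes of a random sum of such arrays, placed on a suitable face of the null hypothesis.

**Notation.** Norms $\|\cdot\|_q$ and the inner product $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on $[0,1]^d$, and $\operatorname{dist}_q$ is distance in $L_q$. We write $[N]=\{1,\dots,N\}$. Constants denoted by $c$ or $C$ may change from line to line and never depend on $n$, $N$ or $m$.

## 2 Hypotheses of Interest

Let $Z$ be unobserved, independent of $X$, and valued in an arbitrary measurable space. Suppose that

$$\Pr(Y=1\mid X=x,Z=z)=F\Big\{\sum_{\alpha=1}^d m_\alpha(x_\alpha,z)\Big\} \tag{2}$$

for jointly measurable functions $m_\alpha$.

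Call $T(x)=1\{\sum_\alpha a_\alpha(x_\alpha)>0\}$ a *threshold function* when the $a_\alpha$ are real Borel functions. Let $\mathcal C$ be the closed convex hull in $L_2$ of the threshold functions. Any function of the form $\Pr\{\sum_\alpha a_\alpha(x_\alpha,Z)>0\}$ is the mean of a random threshold function, and so belongs to $\mathcal C$. The regression function generated by (2) has this form, as one sees by appending to $Z$ an independent error with distribution function $F$. Conversely, $T$ is the $L_2$ limit of $F(k\sum_\alpha a_\alpha-\sqrt k)$ as $k\to\infty$, and the regression functions generated by (2) form a convex set. Hence $\mathcal C$ is exactly their closure, whatever the link.

The hypothesis has content. Write $x=(x_1,\underline x)$. Every threshold function satisfies

$$\big|T(x_1,\underline x)-T(x_1,\underline x')-T(x_1',\underline x)+T(x_1',\underline x')\big|\le1, \tag{3}$$

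because the two diagonal indices have the same sum as the two off-diagonal ones. Thus a $2\times2$ checkerboard of probabilities $0.9$ and $0.1$ is not in $\mathcal C$.

The hypothesis is nevertheless much weaker than (1). Let $Z$ be uniform on $\{0,\dots,5\}$. Give three rows the values $4+Z,\ 2+Z,\ Z$ and three columns the values $1+Z,\ 3+Z,\ 5+Z$, all modulo 6. Let $Y=1$ when the row value exceeds the column value. The resulting table of probabilities is

$$M=\frac16\begin{pmatrix}3&5&1\\5&1&3\\1&3&5\end{pmatrix}. \tag{4}$$

The ordering of its rows changes from column to column, so it is not additive under any monotone link.

To describe smoothness, fix $s>0$ and put $r=\lfloor s\rfloor+1$. Let $\nabla_h^r$ be the $r$th difference with step $h\in\mathbb R^d$, and define

$$|m|_s=\sup_{h\ne0}|h|^{-s}\|\nabla_h^rm\|_2 .$$

The norm is taken over those $x$ for which $x$ and $x+rh$ both lie in the cube. Let $\mathcal M(s,L)$ be the set of $m:[0,1]^d\to[0,1]$ with $|m|_s\le L$. This is a Besov ball, and it contains Hölder and Sobolev balls of order $s$. For $1\le q\le2$ we test

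$$\mathbf H_0:\ m\in\mathcal M(s,L)\cap\mathcal C\qquad\text{against}\qquad \mathbf H_q(\rho):\ m\in\mathcal M(s,L),\quad \operatorname{dist}_q(m,\mathcal C)\ge\rho .$$

Smoothness is required only of the observable function $m$, and not of the components in (2). The risk of a possibly randomized test $\phi$ is

$$R_n(\phi;\rho,q)=\sup_{\mathbf H_0}E_m\phi+\sup_{\mathbf H_q(\rho)}E_m(1-\phi).$$

## 3 Estimation and Test Statistic

### 3.1 Estimation

Divide $[0,1]^d$ into $N^d$ equal cubes. Let $\Pi$ be the orthogonal projection onto the functions that are, on each cube, polynomials of degree less than $r$ in each variable. Let $K_N(x,x')$ be its kernel. For a uniform design, the unrestricted estimator is

$$\widehat m(x)=n^{-1}\sum_{j=1}^nY_jK_N(X_j,x).$$

The restricted estimator $\widetilde m$ is the $L_2$ projection of $\widehat m$ onto $\mathcal C$.

### 3.2 Test Statistic

As in the Hausman-type test of Gozalo and Linton, we compare the two estimators and make a location adjustment:

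$$\widehat\omega=\|\widehat m-\widetilde m\|_2^2-\widehat\mu,\qquad \widehat\mu=n^{-2}\sum_{j=1}^nY_jK_N(X_j,X_j). \tag{5}$$

The adjustment removes the diagonal terms of $\|\widehat m\|_2^2$, which is the usual device for quadratic functionals. We reject for large values of $\widehat\omega$.

## 4 Asymptotic Properties

ASSUMPTION A: (a) *The pairs $(Y_j,X_j)$, $j=1,\dots,n$, are independent and identically distributed, with $Y_j\in\{0,1\}$.* (b) *$X_j$ is uniform on $[0,1]^d$, where $d\ge2$ is fixed.* (c) *$m\in\mathcal M(s,L)$, with $s$ and $L$ known.*

Define

$$\rho_n=\max\Big[n^{-2s/(4s+d)},\ \min\big\{n^{-s/(4s+1)},\,n^{-s/(2s+d)}\big\}\Big]
=\begin{cases}n^{-s/(2s+d)},& d\le2s+1,\\ n^{-s/(4s+1)},&2s+1\le d\le4s+2,\\ n^{-2s/(4s+d)},& d\ge4s+2.\end{cases}$$

THEOREM 1. *Suppose that Assumption A holds, and let $N$ be the smallest power of two with $N\ge\rho_n^{-1/s}$. For every $\gamma\in(0,1)$ there are constants $A$ and $C$, depending only on $d,s,L,\gamma$, such that the test $\phi=1\{\widehat\omega>A\rho_n^2\}$ satisfies*

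$$R_n(\phi;C\rho_n,q)\le\gamma\qquad\text{for all } n\ge2 \text{ and } 1\le q\le2 .$$

THEOREM 2. *Suppose that Assumption A holds. There is $L_0=L_0(d,s)$ such that the following is true for all $L\ge L_0$, $\gamma\in(0,1)$ and $1\le q\le2$. If $d\ge3$, there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_\phi R_n(\phi;c\rho_n,q)\ge1-\gamma .$$

*If $d=2$, the same holds with $n^{-\epsilon}\rho_n$ in place of $c\rho_n$, for every $\epsilon>0$. Both statements remain true when both hypotheses are restricted to functions with values in $[1/8,7/8]$.*

REMARK. The rates are the same for any known design density that is bounded above and away from zero. Rejection sampling turns a sample from such a design into a uniform sample of proportional size, and conversely.

The table gives the exponents for $s=2$. The second row is the rate of Theorems 1 and 2.

| $d$ | 3 | 4 | 5 | 7 | 10 | 12 |
|---|---|---|---|---|---|---|
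| Testing a simple hypothesis | 4/11 | 1/3 | 4/13 | 4/15 | 2/9 | 1/5 |
| Testing additivity with omitted variables | 2/7 | 1/4 | 2/9 | 2/9 | 2/9 | 1/5 |
| Estimating $m$ | 2/7 | 1/4 | 2/9 | 2/11 | 1/7 | 1/8 |

The three regimes have a simple explanation. The squared distance from $m$ to $\mathcal C$ equals

$$\|m\|_2^2-\sup_{g\in\mathcal C}\{2\langle m,g\rangle-\|g\|_2^2\}.$$

At resolution $N$, the first term has stochastic error of order $N^{d/2}/n+n^{-1/2}$. In the second, only $\langle m,g\rangle$ is unknown. It is linear in $g$, so the error is governed by the threshold functions. These have at most $dN$ free parameters on the grid, which gives an error of order $(N/n)^{1/2}$, with exponents free of $d$. Alternatively, one may bound the error by that of $\widehat m$ itself, whose square is of order $N^d/n$. Balancing each of these against $N^{-2s}$ gives the three rates, and Theorem 2 shows that none can be improved.

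In particular, when $3\le d\le2s+1$ and $L\ge L_0$, no test improves on estimating $m$ and measuring its distance from $\mathcal C$, even by a logarithmic factor.

## 5 Conclusion

Gozalo and Linton suggested that dimension need not harm a test of additivity in the way that it harms estimation. Once omitted variables are allowed, a precise version of this holds: the minimax exponent is constant over the range $2s+1\le d\le4s+2$.

Our results have several limits. The design, $s$ and $L$ are taken as known. The critical value is specified only up to a constant, and we give no efficient algorithm for computing $\widetilde m$. For $d=2$ we have not determined whether the rate contains a logarithmic or other subpolynomial factor.

## 6 Appendix

We use two standard facts. First, when $N$ is a power of two,

$$\|m-\Pi m\|_2\le C|m|_sN^{-s}; \tag{6}$$

see DeVore and Popov (1988).

Second, let $\mathcal S_N$ be the class of arrays $S(i)=1\{\sum_\alpha a_\alpha(i_\alpha)>0\}$, $i\in[N]^d$. These indicate the positivity sets of a linear space of dimension at most $dN$, so $\mathcal S_N$ has Vapnik–Chervonenkis dimension at most $dN$. Consequently, for any points $i_1,\dots,i_k\in[N]^d$, any numbers $|h_j|\le1$, and independent fair signs $\sigma_j$,

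$$E\max_{S\in\mathcal S_N}\Big|\sum_{j=1}^k\sigma_jh_jS(i_j)\Big|\le C(Nk)^{1/2}; \tag{7}$$

see van der Vaart and Wellner (1996, Theorem 2.6.4 and Corollary 2.2.8). Note that a threshold function restricted to a product grid with $N$ points on each axis belongs to $\mathcal S_N$.

**PROOF OF THEOREM 1.** Since $\operatorname{dist}_1\le\operatorname{dist}_2$, it suffices to take $q=2$. Put $\xi=\widehat m-\Pi m$ and $D=\operatorname{dist}_2(\Pi m,\mathcal C)$. For each $g\in\mathcal C$,

$$\|\widehat m-g\|_2^2=\|\Pi m-g\|_2^2+2\langle\xi,\Pi m-g\rangle+\|\xi\|_2^2 .$$

Minimizing over $g$ gives

$$|\widehat\omega-D^2|\le 2|\langle\xi,\Pi m\rangle|+2\sup_T|\langle\xi,T\rangle|+\big|\|\xi\|_2^2-\widehat\mu\big|, \tag{8}$$

where $T$ ranges over threshold functions. Clearly $E\langle\xi,\Pi m\rangle^2\le1/n$. We show below that

$$E\sup_T|\langle\xi,T\rangle|\le C(N/n)^{1/2}, \tag{9}$$

$$E\big|\|\xi\|_2^2-\widehat\mu\big|\le CN^{d/2}/n. \tag{10}$$

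We also have $|\operatorname{dist}_2(\widehat m,\mathcal C)-D|\le\|\xi\|_2$, and therefore

$$|\widehat\omega-D^2|\le D^2/2+3\|\xi\|_2^2+\widehat\mu. \tag{11}$$

Both $E\|\xi\|_2^2$ and $E\widehat\mu$ are at most $(rN)^d/n$.

The choice of $N$ ensures that $n\ge cN^{2s+d/2}$ and that $n\ge c\min(N^{4s+1},N^{2s+d})$. Use (8) if the minimum is $N^{4s+1}$, and (11) otherwise. In either case

$$|\widehat\omega-D^2|\le D^2/2+\mathcal E,\qquad \mathcal E\ge0,\qquad E\mathcal E\le C'\rho_n^2 .$$

By (6), there is $C''$ such that $D\le C''\rho_n$ under $\mathbf H_0$ and $D\ge(C-C'')\rho_n$ under $\mathbf H_2(C\rho_n)$. Take $A=3C''^2/2+2C'/\gamma$, and take $C>C''$ with $(C-C'')^2/2>A+2C'/\gamma$. By Markov's inequality each error probability is at most $\gamma/2$.

*Proof of (9):* Let $P_a$, $a\in\{0,\dots,r-1\}^d$, be the orthonormal product Legendre polynomials on the unit cube. Write $X_j=(i_j-\mathbf 1+t_j)/N$ with $i_j\in[N]^d$ and $t_j\in[0,1]^d$. Then

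$$\langle\widehat m,T\rangle=\sum_a\int P_a(t)\Big\{n^{-1}\sum_jY_jP_a(t_j)\,T\Big(\frac{i_j-\mathbf 1+t}{N}\Big)\Big\}dt .$$

For fixed $t$, the array $i\mapsto T\{(i-\mathbf 1+t)/N\}$ lies in $\mathcal S_N$. Since $\int|P_a|\le1$,

$$\sup_T|\langle\xi,T\rangle|\le\sum_a\max_{S\in\mathcal S_N}\Big|n^{-1}\sum_j\big[Y_jP_a(t_j)S(i_j)-E\{Y_jP_a(t_j)S(i_j)\}\big]\Big| .$$

The $P_a$ are bounded, so symmetrization and (7) give (9).

*Proof of (10):* Put $\zeta_j=Y_jK_N(X_j,\cdot)-\Pi m$, so that $\xi=n^{-1}\sum_j\zeta_j$. The diagonal terms satisfy

$$E\big|\|\zeta_j\|_2^2-Y_jK_N(X_j,X_j)\big|=E\big|\|\Pi m\|_2^2-2Y_j\Pi m(X_j)\big|\le3,$$

and so contribute at most $3/n$. The sum $n^{-2}\sum_{j\ne k}\langle\zeta_j,\zeta_k\rangle$ is a degenerate U-statistic. Its kernel is the doubly centered version of $Y_jY_kK_N(X_j,X_k)$. Its second moment is therefore at most $2n^{-2}\iint K_N^2=2n^{-2}(rN)^d$. ■

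**PROOF OF THEOREM 2.** It suffices to take $q=1$. We build a family of regression functions, give criteria for being in $\mathcal C$ and for being far from it, and then put two priors on the family.

**(i) The family.** Let $I_0=[0,\frac15]$, $I_1=[\frac25,\frac35]$ and $I_2=[\frac45,1]$, and put $B_{kl}=I_k\times I_l\times[0,1]^{d-2}$. Choose smooth nonnegative functions $\pi_0,\pi_1,\pi_2$ on $[0,1]$ that sum to one, with $\pi_k=1$ on $I_k$. For a table $Q$ indexed by $\{0,1,2\}^2$, write

$$b[Q](x)=\sum_{k,l}Q_{kl}\,\pi_k(x_1)\pi_l(x_2).$$

With $M$ as in (4) and $0<\eta\le1/4$, define

$$b_\eta=(1-\eta)\,b[M]+\eta\,b[M'],\qquad M'=\begin{pmatrix}1/2&1&0\\1&1&0\\0&0&0\end{pmatrix}.$$

Then $b_\eta$ takes values in $[1/8,7/8]$ and equals $1/2$ on $B_{00}$. Set $L_0=1+\sup_\eta|b_\eta|_s$, which is finite.

Fix a nonzero smooth function $\psi$ with compact support in $(0,1)$, with $|\psi|\le1$ and $\int\psi=0$. For $i\in[N]^d$ and a real array $w=(w_i)$, put

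$$\psi_i(x)=\prod_\alpha\psi(5Nx_\alpha-i_\alpha+1),\qquad \Psi w=\sum_iw_i\psi_i .$$

The $\psi_i$ have disjoint supports inside $B_{00}$. They satisfy $\|\psi_i\|_2^2=c_\psi N^{-d}$, where $0<c_\psi\le1$ does not depend on $N$.

Write $\|w\|^2=N^{-d}\sum_iw_i^2$. Then $\|\Psi w\|_2\le\|w\|$, and the $r$th order derivatives of $\Psi w$ have $L_2$ norm at most $CN^r\|w\|$. Hence $\|\nabla_h^r\Psi w\|_2\le C\|w\|\min\{1,(N|h|)^r\}$, and so

$$|\Psi w|_s\le CN^s\|w\| . \tag{12}$$

A *rank-one sign array* is an array of the form $u_i=\prod_\alpha\varepsilon_\alpha(i_\alpha)$ with all $\varepsilon_\alpha(i_\alpha)=\pm1$.

LEMMA 1. *Let $w=\sum_k\theta_ku^{(k)}$ be a finite combination of rank-one sign arrays, with $\theta_k\ge0$ and $\sum_k\theta_k\le2^{-d}\eta$. Then $b_\eta+\Psi w\in\mathcal C$.*

*Proof.* For $\alpha=1,2$, use an independent uniform random variable to define a random label $k_\alpha(x_\alpha)$ that equals $k$ with probability $\pi_k(x_\alpha)$. Applying the construction of (4) to these labels shows that $b[M]\in\mathcal C$.

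Next let $U=\prod_\alpha U_\alpha(x_\alpha)$, with $|U_\alpha|\le1$, vanish outside $B_{00}$. Use further independent uniform variables to define random signs $e_\alpha(x_\alpha)$ with means $U_\alpha(x_\alpha)$. Let $v$ be an independent uniform point of $\{-1,1\}^d$. With $o(0)=0$, $o(1)=2d$ and $o(2)=-4d$, consider the random additive index

$$o\{k_1(x_1)\}+o\{k_2(x_2)\}+\Big(\prod_\alpha v_\alpha\Big)\Big\{\sum_\alpha v_\alpha e_\alpha(x_\alpha)-d+1\Big\}.$$

The last term is at most $2d-1$ in absolute value. So if the labels are not $(0,0)$, the index is positive exactly when the corresponding entry of $M'$ is one.

If the labels are $(0,0)$, the index is positive when $\prod v_\alpha=1$ and $e=v$, or when $\prod v_\alpha=-1$ and $e\ne v$. Given $e$, this has probability $\frac12+2^{-d}\prod_\alpha e_\alpha$. Since $\pi_0(x_1)\pi_0(x_2)=1$ wherever $U\neq0$, it follows that $b[M']+2^{-d}U\in\mathcal C$.

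This applies to $U=0$ and to each $U=\Psi u^{(k)}$. Finally,

$$b_\eta+\Psi w=(1-\eta)b[M]+\sum_k2^d\theta_k\big(b[M']+2^{-d}\Psi u^{(k)}\big)+\Big(\eta-2^d\sum_k\theta_k\Big)b[M']$$

is a convex combination of members of $\mathcal C$. □

LEMMA 2. *For any array $\sigma$ of signs, let $\kappa(\sigma)=\sup_T|\langle T,\Psi\sigma\rangle|$. Then, for every array $w$,*

$$\operatorname{dist}_1(b_\eta+\Psi w,\mathcal C)\ge\frac1{76}\Big\{c_\psi N^{-d}\sum_i\sigma_iw_i-\kappa(\sigma)\eta\Big\}.$$

*If the $\sigma_i$ are independent fair signs, then $E\kappa(\sigma)\le CN^{-(d-1)/2}$.*

*Proof.* Put $V=\Psi\sigma$ and $\kappa=\kappa(\sigma)$, and note that $\kappa\le1$. For a function $g$, let $\bar g_{kl}$ be its average over $B_{kl}$, and put

$$\Delta_{kl}(g)=\bar g_{kl}-\bar g_{k2}-\bar g_{2l}+\bar g_{22}.$$

We claim that

$$\langle g,V\rangle\le2-\Delta_{01}(g)-\Delta_{10}(g)+\kappa\,\Delta_{11}(g)\qquad\text{for all } g\in\mathcal C. \tag{13}$$

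Both sides are affine and continuous in $g$, so it is enough to take $g=T$, a threshold function. Fix points $(x_1',\underline x')\in B_{11}$ and $(x_1'',\underline x'')\in B_{22}$, and define

$$\Delta(x_1,\underline x)=T(x_1,\underline x)-T(x_1,\underline x'')-T(x_1'',\underline x)+T(x_1'',\underline x'').$$

By (3), $\Delta$ takes values in $\{-1,0,1\}$. It has the same $2\times2$ contrasts as $T$, so (3) also gives

$$0\le1-\Delta(x_1,\underline x)\le\big\{2-\Delta(x_1,\underline x')-\Delta(x_1',\underline x)\big\}+\Delta(x_1',\underline x').$$

Let $H\ge0$ be the average of the term in braces over $(x_1,\underline x)\in B_{00}$, and let $\lambda=\Delta(x_1',\underline x')$.

Because $V$ integrates to zero in each variable separately, $\langle T,V\rangle=-\langle1-\Delta,V\rangle$. Also $|V|\le1$, and $V$ vanishes outside $B_{00}$. Hence $\langle T,V\rangle\le H+\lambda$. If $\lambda\le0$, this is at most $H+\kappa\lambda$. If $\lambda=1$, then $\langle T,V\rangle\le\kappa\le H+\kappa\lambda$. So $\langle T,V\rangle\le H+\kappa\lambda$ in every case. Averaging over the two fixed points, drawn independently and uniformly from their blocks, proves (13).

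Now take $m=b_\eta+\Psi w$. From the two tables,

$$\Delta_{01}(m)=\Delta_{10}(m)=1,\qquad \Delta_{11}(m)=\eta .$$

Each of these three functionals is $25$-Lipschitz in $L_1$, since the blocks have volume $1/25$. By (13), every $g\in\mathcal C$ satisfies

$$\langle m,V\rangle\le\langle g,V\rangle+\|m-g\|_1\le\kappa\eta+76\|m-g\|_1 .$$

Since $\langle m,V\rangle=c_\psi N^{-d}\sum_i\sigma_iw_i$, the first assertion follows.

For the second, change variables within each cell to obtain

$$\langle T,V\rangle=(5N)^{-d}\int_{[0,1]^d}\prod_\alpha\psi(t_\alpha)\sum_i\sigma_i\,T\Big(\frac{i-\mathbf 1+t}{5N}\Big)dt .$$

Thus $\kappa\le N^{-d}\max_{S\in\mathcal S_N}|\sum_i\sigma_iS(i)|$. Now apply (7) with $k=N^d$. □

**(ii) The priors.** Fix an integer $J\ge0$, and let $0<\tau\le\delta\le1/8$. For $l=1,\dots,J$ put

$$\theta_l=\tau(l/J)^{1/2},\qquad \nu_l=(-1)^{l-1}\binom Jl\frac{\delta^2}{\theta_l^2}.$$

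When $J=0$, all sums over $l$ are empty. When $J\ge1$, the $J$th difference of a polynomial of degree less than $J$ vanishes, and so

$$\sum_l\nu_l\theta_l^k=\delta^2\,1\{k=2\},\qquad k=2,4,\dots,2J. \tag{14}$$

Moreover,

$$\sum_l|\nu_l|\theta_l\le2^JJ^{1/2}\delta^2/\tau,\qquad \sum_l|\nu_l|\theta_l^k\le2^J\delta^2\tau^{k-2}\quad(k\ge2). \tag{15}$$

From now on $u$ is a random rank-one sign array whose factors $\varepsilon_\alpha(i_\alpha)$ are independent fair signs. Its law is symmetric, and $Eu_iu_{i'}=1\{i=i'\}$. Define two independent array-valued Lévy processes, both started at zero.

- The process $W^0_t$ is compound Poisson. For each $l$ with $\nu_l>0$ it makes jumps $\theta_lu$ at rate $\nu_l$, with a fresh copy of $u$ for each jump.
- The process $W^1_t$ is the sum of the corresponding compound Poisson process for those $l$ with $\nu_l<0$, at rates $|\nu_l|$, and an independent process $\delta\Gamma_t$. The coordinates of $\Gamma_t$ are independent standard Brownian motions.

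The priors are the laws of $W^0=W^0_1$ and $W^1=W^1_1$.

Let $w$ have the law of $W^1_t+W^0_{1-t}$, for some $t\in[0,1]$. By (15), $Ew_i^2\le(2^J+1)\delta^2$. Since $\cosh x-1\le x^2$ for $|x|\le1$, we also have $\log Ee^{\pm w_i/\delta}\le\frac12+2^J$. Therefore

$$E\|w\|^2\le(2^J+1)\delta^2,\qquad \Pr\big(\max_i|w_i|>1/8\big)\le CN^de^{-1/(8\delta)}. \tag{16}$$

Choose a smooth function $\chi$ with bounded derivatives, with $|\chi|\le1/3$ and $\chi(t)=t$ for $|t|\le1/4$. Then $m_w=b_\eta+\chi(\Psi w)$ takes values in $[1/8,7/8]$ for every $w$.

LEMMA 3. *Let $\phi$ be any test, and put $\beta(w)=E_{m_w}\phi$. Then*

$$|E\beta(W^1)-E\beta(W^0)|\le\Theta+Cn^2N^de^{-1/(8\delta)},$$

*where $\Theta=4n\delta^2N^{-d/2}$ if $J=0$, and, if $J\ge1$,*

$$\Theta=2^J\Big(\frac\delta\tau\Big)^2\sum_{k\ge2J+2}\Big(\frac{5en\tau^2}{N}\Big)^{k/2}\min\Big(1,\frac kN\Big)^{(d-2)k/4}.$$

*Proof.* The function $\beta$ is smooth, with bounded derivatives. Let $\mathcal L_0$ and $\mathcal L_1$ be the generators of the two processes. Differentiating $E\beta(W^1_t+W^0_{1-t})$ in $t$ gives

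$$E\beta(W^1)-E\beta(W^0)=\int_0^1E\,(\mathcal L_1-\mathcal L_0)\beta(W^1_t+W^0_{1-t})\,dt . \tag{17}$$

For fixed $w$, put $f(z)=E_u\beta(w+zu)$, an even function of the real variable $z$. Since $u$ has identity covariance, $f''(0)$ is the Laplacian of $\beta$ at $w$. Hence

$$(\mathcal L_1-\mathcal L_0)\beta(w)=\tfrac12\delta^2f''(0)-\sum_l\nu_l\{f(\theta_l)-f(0)\}. \tag{18}$$

Differentiating the product likelihood twice shows that $|f''|\le Cn^2$ everywhere. By (15) and $f'(0)=0$, the quantity (18) is therefore at most $Cn^2$ in absolute value. In view of (16) and (17), it remains to bound it by $\Theta$ when $\max_i|w_i|\le1/8$.

For such $w$ and for $|z|\le\tau$, we have $m_{w+zu}=m+z\Psi u$, where $m=m_w$. Also $m\in[3/8,5/8]$ on $B_{00}$. Relative to $m$, the likelihood ratio of one observation is $1+zh_u$, where

$$h_u(X,Y)=\frac{\Psi u(X)\{Y-m(X)\}}{m(X)\{1-m(X)\}}$$

has mean zero. Thus $f(z)=\sum_{k\le n}f_kz^k$ on $[-\tau,\tau]$, and only even $k$ occur. Here $f_k=E_m(\phi\,E_u\mathsf e_k)$, where $\mathsf e_k$ is the $k$th elementary symmetric polynomial in the variables $h_u(X_j,Y_j)$, $j=1,\dots,n$. By the Cauchy–Schwarz inequality and independence of the observations,

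$$f_k^2\le\binom nkE_{u,u'}\big(E_mh_uh_{u'}\big)^k=\binom nkE_{u,u'}\Big(\sum_iv_iu_iu_i'\Big)^k ,$$

where $u'$ is an independent copy of $u$ and

$$v_i=\int\frac{\psi_i^2}{m(1-m)}\in[0,5N^{-d}].$$

When the last power is expanded, each monomial in the $v_i$ has a nonnegative coefficient. We may therefore replace every $v_i$ by $5N^{-d}$.

Now $N^{-d}\sum_iu_iu_i'$ is the product of $d$ independent copies of $\bar\varepsilon$, the average of $N$ fair signs. We have $E\bar\varepsilon^2=1/N$, and $E\bar\varepsilon^k\le\min(1,k/N)^{k/2}$ for even $k$. This gives $|f_2|\le4nN^{-d/2}$. With $\binom nk\le(en/k)^k$, it also gives

$$|f_k|\le\Big(\frac{5en}{k}\Big)^{k/2}\min\Big(1,\frac kN\Big)^{dk/4}\le\Big(\frac{5en}{N}\Big)^{k/2}\min\Big(1,\frac kN\Big)^{(d-2)k/4}.$$

If $J=0$, then (18) equals $\delta^2f_2$. If $J\ge1$, then by (14) the terms with $k\le2J$ cancel in (18), and by (15) the rest is at most $\sum_{k\ge2J+2}2^J\delta^2\tau^{k-2}|f_k|$ in absolute value. In both cases the bound $\Theta$ follows. □

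**(iii) The priors charge the two hypotheses.** Put

$$\delta=c_0N^{-s},\qquad \eta=c_1\min\{1,\delta N^{(d-1)/2}\},\qquad \tau=C_1\delta^2/\eta .$$

The constants $c_0$, $c_1\le1/4$ and $C_1\ge1$ are chosen below and depend only on $d,s,J,\gamma$. As $N\to\infty$ we have $\delta\to0$ and $\tau/\delta\to0$, so part (ii) applies for large $N$. By (16), with probability $1-o(1)$ we have $m_w=b_\eta+\Psi w$ for both $w=W^0$ and $w=W^1$.

*Smoothness.* By (12), (16) and Markov's inequality, we can choose $c_0$ so that, under each prior, $|\Psi w|_s\le1$ with probability at least $1-\gamma/8$. On this event $|b_\eta+\Psi w|_s\le L_0$.

*The null.* By (15), the sum of the amplitudes of the jumps of $W^0$ has mean at most $2^JJ^{1/2}\eta/C_1$. Choose $C_1$ so that this sum is at most $2^{-d}\eta$ with probability at least $1-\gamma/8$. On this event Lemma 1 gives $b_\eta+\Psi W^0\in\mathcal C$.

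*The alternative.* Let $\sigma_i$ be the sign of the $i$th coordinate of $\Gamma_1$. These are independent fair signs, independent of the jump part of $W^1$. In $N^{-d}\sum_i\sigma_iW^1_i$, the Gaussian part contributes $\delta\{(2/\pi)^{1/2}+o_p(1)\}$. The jump part contributes a term with mean zero and variance at most $2^J\delta^2N^{-d}$. The whole expression therefore exceeds $\delta/2$ with probability $1-o(1)$.

By Lemma 2 there is a constant $C_2$ such that $\kappa(\sigma)\le C_2N^{-(d-1)/2}$ with probability at least $1-\gamma/8$. Choose $c_1\le c_\psi/(4C_2)$. On these two events Lemma 2 gives

$$\operatorname{dist}_1(b_\eta+\Psi W^1,\mathcal C)\ge c_\psi\delta/304 .$$

For any test $\phi$,

$$\sup_{\mathbf H_0}E_m\phi\ge E\beta(W^0)-\Pr(m_{W^0}\notin\mathbf H_0),$$

and the analogous inequality holds for $1-\phi$ under the alternative. Suppose that $N\to\infty$ and that $n$ is bounded by a power of $N$. Then the last term in Lemma 3 tends to zero, and

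$$\inf_\phi R_n(\phi;c_\psi\delta/304,1)\ge1-\gamma/2-\Theta-o(1). \tag{19}$$

Only functions with values in $[1/8,7/8]$ have been used.

**(iv) Choice of $J$ and $N$.** First take $J=0$, and let $N$ be the smallest integer for which $4n\delta^2N^{-d/2}\le\gamma/2$. Then $\delta\asymp n^{-2s/(4s+d)}$, and (19) gives the lower bound at this rate.

For $J\ge1$, note that

$$(\delta/\tau)^2\le N^{d-1},\qquad N/\tau^2\asymp\min(N^{4s+1},N^{2s+d}).$$

If $d\ge3$, take $J=4$, and let $N$ be the smallest integer for which $5en\tau^2/N\le1/4$. Then $\delta\asymp\min\{n^{-s/(4s+1)},n^{-s/(2s+d)}\}$, and

$$\Theta\le16N^{d-1}\sum_{k\ge10}2^{-k}(k/N)^{5(d-2)/2}\le CN^{4-3d/2}\to0 .$$

The larger of the two rates obtained is $\rho_n$. This proves the theorem for $d\ge3$.

If $d=2$, fix $\epsilon'\in(0,1)$ and take $J\ge1/\epsilon'$. Let $N$ be the smallest integer for which $5en\tau^2/N\le N^{-\epsilon'}$. Then $\Theta\le CN^{1-\epsilon'(J+1)}\to0$, and

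$$\delta\asymp\min\{n^{-s/(4s+1-\epsilon')},\,n^{-s/(2s+2-\epsilon')}\}.$$

When $d=2$ we have $\rho_n=\min\{n^{-s/(4s+1)},n^{-s/(2s+2)}\}$. So for $\epsilon'$ small enough, $c_\psi\delta/304\ge n^{-\epsilon}\rho_n$ for all large $n$. ■
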